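# Hamilton's rule for consensus over evolutionary graphs with one-sided links

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which values $n$ agents can agree on when each chooses alone whom to listen to. The link probability is a sigmoid of the agent's own prisoner's dilemma gain (benefit $b$, cost $c<b$) plus $\alpha$ times its neighbor's gain. The case $\alpha=1$ is the rule of Smyrnakis, Freris and Tembine, which yields the average. We treat $0\le\alpha<1$, for undirected feasible graphs and in the limit of fast link revision. From any non-constant initial state, the consensus value exceeds the average and lies between two means that do not depend on the graph. One is attained by a time-varying graph, and the other is approached within $O(1/n)$ by a path. If the population starts at two levels, Hamilton's inequality decides the effect of the topology. For $\alpha b<c$ no graph yields more cooperation than the complete graph, for $\alpha b>c$ none yields less, and for $\alpha b=c$ all graphs agree. We also characterize the smooth link rules for which the complete graph is extremal among time-varying graphs from all two-level states, and bound the error caused by random links at small step sizes.

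## I. Introduction

*Evolutionary graph theory* compares a structured population with a well-mixed one. For the Moran process, some graphs amplify selection, some suppress it, and isothermal graphs behave like the complete graph [1]. Conditions for cooperation to be favored are known on general graphs under weak selection [2]–[4], and they vary from graph to graph. For death–birth updating at constant fitness, amplification is necessarily bounded and transient [5]. In all these models an agent copies a neighbor.

*Consensus* protocols blend the agents' values instead. Symmetric weights preserve the average [6]. Asymmetric weights with bounded ratios still give convergence [7], but that theory does not identify the limit. The limit is known for nonlinear protocols designed to conserve a given function [8], [9]. Its distance from the average has been bounded for random protocols whose link statistics do not depend on the state [10], or which preserve the average in expectation [11].

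Smyrnakis, Freris and Tembine [12] joined the two subjects by letting a prisoner's dilemma decide which links are active, and they proved average consensus. Their agents are described as selfish. However, each link is decided from the *sum* of the gains at its two ends, so an agent values its neighbor's gain as much as its own. Directed interactions are left there for future work.

In this paper, we give the neighbor's gain a weight $\alpha<1$ and let each agent decide alone. The average is then no longer preserved, and the limit may depend on the graph. We ask: *which graphs lead to the most cooperation, and which to the least?*

We answer this for the mean dynamics, with no weak-selection assumption. For every initial state we find the set of consensus values over all time-varying graphs, up to $O(1/n)$ at one end. For two-level initial states, all graphs fall on the same side of the complete graph, and the side is given by the sign of $\alpha b-c$. This is the inequality in Hamilton's rule [13], with $\alpha$ in the role of relatedness. Unlike [8], [9], we need no quantity that is conserved on all graphs. To our knowledge, sharp graph-independent bounds on the limit were not previously available in this situation.

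Three classical ideas enter the proofs. The potential in Lemma 3 is a Kantorovich potential for a one-dimensional transport problem [14]. Bounding a common final value by a monotone sum is familiar from thermodynamics [15]. The estimate for paths is an energy argument in the manner of Nash [16].

Sec. II fixes terminology and Sec. III sets up the model. Sec. IV contains the results and their proofs. Sec. V works out examples, and Sec. VI lists what remains open.

## II. Preliminaries

Vectors are boldface, and $\mathbf 1$ is the all-one vector. We write $\partial_1,\partial_2$ for the partial derivatives of a function of two variables.

### A. Graph theory

A weighted graph on $n\ge2$ agents is given by numbers $a_{ij}=a_{ji}\ge0$ for $i\neq j$. It is *unweighted* if all $a_{ij}\in\{0,1\}$. Its Laplacian $\mathsf L$ and Fiedler value $\lambda_2$ satisfy
$$\mathbf x^\top\mathsf L\mathbf x=\sum_{i<j}a_{ij}(x_i-x_j)^2\ge\lambda_2\|\mathbf e\|_2^2,$$
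where $\mathbf e:=\mathbf x-\mathrm{Ave}(\mathbf x)\mathbf 1$ and $\mathrm{Ave}(\mathbf x):=\frac1n\sum_ix_i$. The graph is connected if and only if $\lambda_2>0$. The complete graph is denoted by $\mathcal K_n$.

A partition of the vertices of an unweighted graph into two classes is *biregular* if, within each class, all vertices have the same number of neighbors in the other class.

### B. Consensus

A trajectory *reaches consensus* if $\mathbf x_t\to x^*\mathbf 1$, and $x^*$ is then its *consensus value*. For a continuous, strictly increasing $\phi$, the *$\phi$-mean* of $\mathbf x$ is $\phi^{-1}\big(\frac1n\sum_i\phi(x_i)\big)$. If $\sum_i\phi(x_{i,t})$ is nonincreasing in time, then $x^*$ is at most the $\phi$-mean of $\mathbf x_0$. If the sum is nondecreasing, the reverse inequality holds.

### C. Evolutionary graphs

A state is *two-level* if its entries take exactly two values. Agents at the higher value are *cooperators*, and the others are *defectors*. By analogy with [1], a graph *amplifies* cooperation from such a state if its consensus value exceeds that of $\mathcal K_n$. It *suppresses* cooperation if its value is smaller.

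## III. Problem formulation

Agent $i$ holds a coordination level $x_i\in[0,1]$, and an undirected graph specifies its feasible neighbors. At step $k$, agent $i$ listens to a feasible neighbor $j$ with probability $w(x_{i,k},x_{j,k})$. The indicators $\chi_{ij,k}$ of these events are conditionally independent over ordered pairs, given the past. With step size $\Delta$, the update is
$$x_{i,k+1}=x_{i,k}+\Delta\sum_ja_{ij}\chi_{ij,k}(x_{j,k}-x_{i,k}).\tag{1}$$
Our main object is its limit as $\Delta\to0$, the *mean dynamics*
$$\dot x_{i,t}=\sum_ja_{ij,t}\,w(x_{i,t},x_{j,t})(x_{j,t}-x_{i,t}).\tag{2}$$
We return to (1) in Theorem 4. In (2) the feasible graph may vary. A *network* is a piecewise constant family of weighted graphs, with finitely many switches in each bounded time interval.

**Assumption 1.** The link rule $w:[0,1]^2\to(0,1]$ is smooth.

This assumption holds throughout. We put $w_0:=\min w$. The letter $C$ denotes positive constants that depend only on $w$ and may change from line to line.

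**Proposition 1.** Under (2), $\max_ix_{i,t}$ is nonincreasing and $\min_ix_{i,t}$ is nondecreasing.

*Proof.* Extend $w$ to a positive smooth function near $[0,1]^2$. Along any solution, (2) is a linear consensus system with nonnegative weights, so its transition matrices are stochastic. ∎

We measure the asymmetry of the rule by
$$R(x,y):=\log\frac{w(x,y)}{w(y,x)},\qquad\kappa:=-\partial_1\partial_2R.$$
Both functions are antisymmetric, so they vanish on the diagonal.

### A. Evolutionary game

In the continuous prisoner's dilemma [17] used in [12], a link to $j$ changes the fitness of $i$ by $\tilde f_{ij}=bx_j-cx_i$, where $b>c>0$. Let $S(s):=\frac12+\frac12\tanh s$ and $0\le\alpha\le1$. Agent $i$ listens to $j$ with probability $S(\tilde f_{ij}+\alpha\tilde f_{ji})$, that is,
$$w(x,y)=S(Py-Qx),\qquad P:=b-\alpha c,\quad Q:=c-\alpha b.\tag{3}$$
For $\alpha=1$ these are the probabilities of [12]. For $\alpha=0$ the agents are purely selfish.

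**Proposition 2.** For the rule (3) with $\alpha<1$, and for $0\le x<y\le1$, the sign of $\kappa(x,y)$ equals that of $c-\alpha b$. For $\alpha=1$, $\kappa\equiv0$.

*Proof.* Since $(\log S)''=-\operatorname{sech}^2$,
$$\kappa(x,y)=PQ\big[\operatorname{sech}^2(Px-Qy)-\operatorname{sech}^2(Py-Qx)\big].\tag{4}$$
Here $P>0$, and $\operatorname{sech}^2s$ is strictly decreasing in $s^2$. The claim follows from
$$(Py-Qx)^2-(Px-Qy)^2=(1-\alpha^2)(b^2-c^2)(y^2-x^2).\qquad∎$$

### B. Two benchmark values

Fix a non-constant $\mathbf x_0$ with smallest entry $l_0$ and largest entry $h_0$.

The first benchmark corresponds to exchanges between nearly equal agents. Put
$$u_{\rm loc}(x):=\int_0^x\partial_2R(\xi,\xi)\,d\xi,\qquad\phi_{\rm loc}(x):=\int_0^xe^{u_{\rm loc}(\xi)}d\xi.$$
The *local mean* $M_{\rm loc}$ is the $\phi_{\rm loc}$-mean of $\mathbf x_0$. For the rule (3), direct integration gives
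$$\phi_{\rm loc}'(x)=\big[1+\tanh\big((1+\alpha)(b-c)x\big)\big]^p,\qquad p:=\frac{(1-\alpha)(b+c)}{(1+\alpha)(b-c)}.\tag{5}$$

The second benchmark corresponds to exchanges between the most distant agents. The *extremes-first network* joins each of the $n_-$ agents at the current minimum $l_t$ to each of the $n_+$ agents at the current maximum $h_t$. Every other agent is idle until $l_t$ or $h_t$ reaches its value. There are at most $n-2$ switches, and
$$\dot l=n_+w(l,h)(h-l),\qquad\dot h=-n_-w(h,l)(h-l).\tag{6}$$
The difference $h-l$ stays positive and decays exponentially. Hence $l_t$ increases strictly, and $h_t$ decreases strictly, to a common limit. We call this limit the *extremal mean* $M_{\rm ext}$.

The relations $\tau(l_t)=h_t$, $\tau(h_t)=l_t$ and $\tau(M_{\rm ext})=M_{\rm ext}$ define a continuous decreasing involution $\tau$ of $[l_0,h_0]$. On this interval put
$$u_{\rm ext}(x):=\int_{l_0}^x\partial_2R(\tau(\xi),\xi)\,d\xi,\qquad\phi_{\rm ext}(x):=\int_{l_0}^xe^{u_{\rm ext}(\xi)}d\xi.$$
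Both $\phi_{\rm loc}$ and $\phi_{\rm ext}$ satisfy $1/C\le\phi'\le C$ and $|\phi''|\le C$. We denote by $J$ the closed interval with endpoints $M_{\rm loc}$ and $M_{\rm ext}$.

**Remark 1.** From a two-level state on $\mathcal K_n$, the agents of each class remain equal, so the trajectory is (6). Thus $\mathcal K_n$ has consensus value $M_{\rm ext}$. In this case $J$ depends only on $l_0$, $h_0$ and the fraction of cooperators.

## IV. Convergence analysis

For a continuously differentiable $\phi$, define the symmetric function
$$\mathcal D_\phi(x,y):=(y-x)\big[\phi'(y)w(y,x)-\phi'(x)w(x,y)\big].$$
If $\phi'=e^u$, then
$$\mathcal D_\phi(x,y)=(y-x)e^{u(x)}w(x,y)\big(e^{\epsilon(x,y)}-1\big),\qquad\epsilon(x,y):=u(y)-u(x)-R(x,y).\tag{7}$$
We call $\epsilon$ the *defect* of $u$. For $x<y$ it has the same sign as $\mathcal D_\phi$.

**Lemma 1 (Dissipation).** Under (2),
$$\frac d{dt}\sum_i\phi(x_{i,t})=-\sum_{i<j}a_{ij,t}\,\mathcal D_\phi(x_{i,t},x_{j,t}).\tag{8}$$
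Moreover, there are $\Lambda,\gamma>0$, depending only on $w$, such that $\psi_z(x):=\cosh(\Lambda(x-z))-1$ satisfies
$$\mathcal D_{\psi_z}(x,y)\ge\gamma(y-x)^2\qquad\text{for all }x,y,z\in[0,1].\tag{9}$$

*Proof.* Grouping the two terms that belong to each edge gives (8).

Take $\Lambda:=1+\max|\partial_2R|$ and $x<y$. The defect of $u(x)=\Lambda x$ is at least $y-x$, and the defect of $u(x)=-\Lambda x$ is negative. Now $\mathcal D_\phi$ is linear in $\phi$, and
$$\psi_z'(x)=\tfrac\Lambda2\big(e^{-\Lambda z}e^{\Lambda x}-e^{\Lambda z}e^{-\Lambda x}\big).$$
So (7) gives (9) with $\gamma=\frac12\Lambda e^{-\Lambda}w_0$. ∎

**Lemma 2 (Convergence).** On a fixed connected graph, (2) reaches consensus and
$$\|\mathbf e_t\|_2^2\le Ce^{-\lambda_2t/C}\|\mathbf e_0\|_2^2.$$
The consensus value is continuous in $\mathbf x_0$ and in the weights of the connected graph.

*Proof.* The function $V(\mathbf x):=\min_{z\in[0,1]}\sum_i\psi_z(x_i)$ lies between $\|\mathbf e\|_2^2/C$ and $C\|\mathbf e\|_2^2$. For $s<t$, apply Lemma 1 with a $z$ that is optimal at time $s$:
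$$V(\mathbf x_t)\le V(\mathbf x_s)-\gamma\lambda_2\int_s^t\|\mathbf e_r\|_2^2\,dr.$$
This gives the exponential bound. By Proposition 1, $x^*$ exists and $|x_{i,t}-x^*|\le2\|\mathbf e_t\|_2$. Hence $x^*$ is a locally uniform limit of continuous functions of the data. ∎

The next lemma is the key step. Although $\phi_{\rm ext}$ is built from one trajectory, it controls the trajectories of all networks.

**Lemma 3 (Two monotone sums).** Suppose that $\kappa(x,y)\ge0$ for $x<y$. Then $\mathcal D_{\phi_{\rm loc}}\le0\le\mathcal D_{\phi_{\rm ext}}$ on $[l_0,h_0]^2$, and every network that reaches consensus from $\mathbf x_0$ satisfies
$$M_{\rm loc}\le x^*\le M_{\rm ext}.$$
If $\kappa(x,y)>0$ for $x<y$, then $\mathcal D_{\phi_{\rm loc}}(x,y)$ vanishes only for $y=x$, and $\mathcal D_{\phi_{\rm ext}}(x,y)$ only for $y\in\{x,\tau(x)\}$. For $\kappa$ of the opposite sign, the same holds with all inequalities reversed.

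*Proof.* We first compute the two defects for $x<y$, without any assumption on $\kappa$. The local one is
$$\epsilon_{\rm loc}(x,y)=\int_x^y\big[\partial_2R(\eta,\eta)-\partial_2R(x,\eta)\big]d\eta=-\int_x^y\!\!\int_x^\eta\kappa(\xi,\eta)\,d\xi\,d\eta.\tag{10}$$

By antisymmetry, $u_{\rm ext}'(x)=-\partial_1R(x,\tau(x))$. Therefore
$$\partial_2\epsilon_{\rm ext}(x,y)=\int_{\tau(y)}^x\kappa(\xi,y)\,d\xi,\qquad\partial_1\epsilon_{\rm ext}(x,y)=-\int_y^{\tau(x)}\kappa(x,\eta)\,d\eta.$$
Both derivatives vanish at $(l_t,h_t)$. So $\epsilon_{\rm ext}(l_t,h_t)$ is constant in $t$, and letting $t\to\infty$ shows that it is zero. By (7) and (8), the extremes-first network conserves $\sum_i\phi_{\rm ext}(x_{i,t})$. Hence $M_{\rm ext}$ is the $\phi_{\rm ext}$-mean of $\mathbf x_0$.

The defect $\epsilon_{\rm ext}$ vanishes on the curve $y=\tau(x)$ and on the diagonal. Integrating from these two curves gives
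$$\epsilon_{\rm ext}(x,y)=\begin{cases}\displaystyle\int_{\tau(x)}^y\int_{\tau(\eta)}^x\kappa(\xi,\eta)\,d\xi\,d\eta,&x\le M_{\rm ext}\le y,\\[2ex]\displaystyle\int_x^y\!\!\int_{\tau(\eta)}^x\kappa(\xi,\eta)\,d\xi\,d\eta,&M_{\rm ext}<x<y,\\[2ex]\displaystyle\int_x^y\!\!\int_y^{\tau(\xi)}\kappa(\xi,\eta)\,d\eta\,d\xi,&x<y<M_{\rm ext}.\end{cases}\tag{11}$$
In the first line, $\eta>\tau(x)$ is equivalent to $\tau(\eta)<x$, so the two integrals have the same orientation. In the other lines both are positively oriented.

In every case, then, $\epsilon_{\rm ext}(x,y)$ is the integral of $\kappa$ over a subset of $\{\xi\le\eta\}$. This subset has positive area unless $y=\tau(x)$. The signs follow from (7), (10) and (11). The bounds on $x^*$ follow from (8) and Sec. II-B. ∎

We now show that a path nearly attains the local mean, even if the initial state has large jumps.

**Lemma 4 (Sorted path).** Label the agents so that $x_{1,0}\le\dots\le x_{n,0}$. The unweighted path $1,2,\dots,n$ has $|x^*-M_{\rm loc}|\le C/n$.

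*Proof.* Put $s_i:=x_{i+1}-x_i$, $p_i:=w(x_i,x_{i+1})$ and $q_i:=w(x_{i+1},x_i)$, with $s_0=s_n=0$. Then
$$\dot x_i=p_is_i-q_{i-1}s_{i-1},\qquad\dot s_i=p_{i+1}s_{i+1}+q_{i-1}s_{i-1}-(p_i+q_i)s_i.$$
The second system has nonnegative off-diagonal coefficients, so $s_i\ge0$ and $\sum_is_i\le1$ at all times.

Since $\kappa$ vanishes on the diagonal, (7) and (10) give $|\mathcal D_{\phi_{\rm loc}}(x,y)|\le C(y-x)^4$. By (8), it suffices to prove
$$\int_0^\infty\sum_is_i^4\,dt\le C.\tag{12}$$

*Step 1: the gaps become small in bounded time.* Fix an integer $N\ge1$ and let $\zeta(r):=\max(1-|r|/N,0)$. Extend $x_{j,0}$ to all $j\in\mathbb Z$ by its end values. Put
$$\varphi_i:=\sum_{j\in\mathbb Z}\zeta(i-j)\,\psi_{x_{j,0}},\qquad U(t):=\sum_{i=1}^n\varphi_i(x_{i,t})\ge0.$$
The initial state is sorted, so $\sum_i|x_{i,0}-x_{i-r,0}|\le|r|$. Hence $U(0)\le CN^2$.

We have $\sum_r\zeta(r)=N$ and $\sum_r|\zeta(r+1)-\zeta(r)|=2$. Thus (9) yields
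$$\dot U=-\sum_{i<n}\mathcal D_{\varphi_i}(x_i,x_{i+1})+\sum_{i<n}q_is_i\,(\varphi_i'-\varphi_{i+1}')(x_{i+1})\le-\gamma N\sum_is_i^2+C.$$
Integrating over $[0,N^2]$, we find a time $t_0\le N^2$ at which $\sum_is_i^2\le C/N$.

*Step 2: small gaps stay small.* Let $A(x,y):=e^{u_{\rm loc}(x)}w(x,y)$ and $\Theta(x):=\int_0^xA(\xi,\xi)\,d\xi$. The definition of $u_{\rm loc}$ gives $\partial_1A=\partial_2A$ on the diagonal. By Taylor's formula,
$$A(x,y)(y-x)=\Theta(y)-\Theta(x)+O(|y-x|^3).$$
Put $\delta_i:=\Theta(x_{i+1})-\Theta(x_i)$ and $\delta_0=\delta_n=0$. Then $s_i/C\le\delta_i\le Cs_i$, and
$$\frac d{dt}\Theta(x_i)=w(x_i,x_i)(\delta_i-\delta_{i-1})+O(\delta_i^3+\delta_{i-1}^3).$$

Let $E:=\sum_i\delta_i^2$, $F:=\sum_{i=1}^n(\delta_i-\delta_{i-1})^2$ and $\delta_*:=\max_i\delta_i$. By the Cauchy–Schwarz inequality,
$$\delta_*^2\le\sum_i|\delta_i^2-\delta_{i-1}^2|\le2\sqrt{EF}.\tag{13}$$
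In particular $\sum_i\delta_i^6\le\delta_*^4E\le4E^2F$. Summation by parts now gives
$$\dot E\le-2w_0F+C\sqrt F\Big(\sum_i\delta_i^6\Big)^{1/2}\le-(2w_0-C_1E)F,$$
where $C_1$ depends only on $w$.

By Step 1 we can choose $N$, depending only on $w$, so that $C_1E(t_0)<w_0$. This inequality then persists, and $\dot E\le-w_0F$ for $t\ge t_0$. Hence $\int_{t_0}^\infty F\,dt\le C$.

*Step 3: conclusion.* Since $E\le\delta_*\sum_i\delta_i\le C\delta_*$, (13) gives $\delta_*^3\le CF$. Therefore $\sum_i\delta_i^4\le CF$, which bounds the part of (12) after $t_0$. The part before $t_0$ is at most $N^2$. ∎

The next theorem describes the possible limits from an arbitrary initial state.

**Theorem 1 (Range of the consensus value).** Consider (2) with the rule (3) and a non-constant $\mathbf x_0\in[0,1]^n$. Every network that reaches consensus satisfies
$$\begin{aligned}\mathrm{Ave}(\mathbf x_0)&<M_{\rm loc}<x^*\le M_{\rm ext}&&\text{if }0\le\alpha<c/b,\\\mathrm{Ave}(\mathbf x_0)&<M_{\rm loc}=x^*=M_{\rm ext}&&\text{if }\alpha=c/b,\\\mathrm{Ave}(\mathbf x_0)&<M_{\rm ext}\le x^*<M_{\rm loc}&&\text{if }c/b<\alpha<1.\end{aligned}$$
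Conversely, $M_{\rm ext}$, and every point of $J$ at distance more than $C/n$ from $M_{\rm loc}$, is the consensus value of an unweighted network with finitely many switches.

*Proof.* Proposition 2 and Lemma 3 place $x^*$ between the two means, in the stated order. To reach consensus, a network must link unequal agents during some time interval. So the comparison with $M_{\rm loc}$ is strict when $\alpha\ne c/b$.

By (5), $\phi_{\rm loc}$ is strictly convex, whence $M_{\rm loc}>\mathrm{Ave}(\mathbf x_0)$. Since $P+Q>0$, we have $w(x,y)>w(y,x)$ for $x<y$. The average therefore increases strictly along (6), and $M_{\rm ext}>\mathrm{Ave}(\mathbf x_0)$.

For the converse, the extremes-first network attains $M_{\rm ext}$. Now run it until time $T$ and then switch to the sorted path. By Lemma 2, the resulting consensus value is continuous in $T$. It is within $C/n$ of $M_{\rm loc}$ for $T=0$, by Lemma 4. It lies in $[l_T,h_T]$, so it tends to $M_{\rm ext}$ as $T\to\infty$. The intermediate value theorem completes the proof. ∎

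For two-level states, fixed unweighted graphs already fill the interval.

**Theorem 2 (Hamilton's rule).** Consider (2) with the rule (3) and $0\le\alpha<1$, on a fixed connected unweighted graph with a two-level initial state.

1. If $\alpha b=c$, or if the partition into cooperators and defectors is biregular, the consensus value equals that of $\mathcal K_n$.
2. Otherwise, the graph amplifies cooperation if $\alpha b>c$ and suppresses it if $\alpha b<c$.
3. Fix the two levels and a rational fraction $\rho\in(0,1)$ of cooperators. As the size, the graph and the placement of the cooperators vary, the consensus values form a dense subset of $J$.

*Proof.* By Remark 1, $\mathcal K_n$ has value $M_{\rm ext}$. In view of Theorem 1, parts 1 and 2 reduce to showing that, for $\alpha b\ne c$, we have $x^*=M_{\rm ext}$ exactly when the partition is biregular.

Suppose each defector has $d_-$ cooperating neighbors and each cooperator has $d_+$ defecting neighbors. The state then remains two-level. Counting edges gives $n_-d_-=n_+d_+$, so the dynamics is (6) up to a constant change of speed. Thus $x^*=M_{\rm ext}$.

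Conversely, suppose $x^*=M_{\rm ext}$. The monotone sum $\sum_i\phi_{\rm ext}(x_{i,t})$ is then constant. By Lemma 3, at every time, adjacent agents have values that are equal or are exchanged by $\tau$. As the graph is connected and $\tau$ is an involution, at most two values are present at any time. For small $t$, all cooperators therefore share one value and all defectors share the other. Comparing derivatives at $t=0$ shows that the partition is biregular.

For part 3, take $n$ with $\rho n$ an integer, and consider convex combinations of the weights of $\mathcal K_n$ and of the sorted path. By Lemmas 2 and 4, their values cover $J$ except for an interval of length at most $C/n$. Rational combinations give a dense subset of these values. After rescaling time, their weights are integers $a_{ij}\le N$ for some $N$.

Replace each agent by a clique of $N$ copies, and each weight $a_{ij}$ by an $a_{ij}$-regular bipartite graph between the two cliques. The copies of an agent follow that agent's original trajectory. We obtain a connected unweighted graph with the same $\rho$ and the same consensus value. Letting $n\to\infty$ proves the claim. ∎

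**Corollary 1 (A single cooperator).** In the setting of Theorem 2, place one cooperator at a uniformly random vertex. Among connected unweighted graphs on $n$ vertices, $\mathcal K_n$ is the unique maximizer of the expected consensus value if $\alpha b<c$. It is the unique minimizer if $\alpha b>c$.

*Proof.* The partition is biregular exactly when the cooperator is adjacent to every other vertex. Only $\mathcal K_n$ has this property for all placements. ∎

**Remark 2.** The order $1/n$ in Theorem 1 is optimal when $\alpha\ne c/b$. Fix two levels $l_0<h_0$, and consider $W(t):=\sum_i\psi_{x_{i,0}}(x_{i,t})$ from a two-level state. By (9), links within a class do not increase $W$. So $\dot W$ is at most $C$ times the total weight of the links between the classes.

To reach consensus, $W$ must grow from $0$ to $\cosh(\Lambda(h_0-l_0)/4)-1$. Until it does, every link between the classes spans a gap of at least $(h_0-l_0)/2$, where $|\mathcal D_{\phi_{\rm loc}}|$ is bounded below. By (8), $n|x^*-M_{\rm loc}|$ is bounded below by a positive constant independent of $n$ and of the network.

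The sign condition on $\kappa$ is also necessary, for any link rule.

**Theorem 3 (General link rules).** Let $w$ satisfy Assumption 1, and compare all networks that reach consensus under (2). The complete graph maximizes $x^*$ for every $n$ and every two-level state if and only if $\kappa(x,y)\ge0$ for all $x<y$. It minimizes $x^*$ in the same sense if and only if $\kappa(x,y)\le0$ for all $x<y$. The consensus value is independent of the network for all initial states if and only if $\kappa\equiv0$.

*Proof.* Sufficiency follows from Lemma 3 and Remark 1.

Suppose that $\kappa(l_0,h_0)<0$ for some $l_0<h_0$, and take $\mathbf x_0=(l_0,h_0,h_0)$. Choose $h_1\in(M_{\rm ext},h_0)$ so that $\kappa<0$ on the rectangle $B:=[l_0,\tau(h_1)]\times[h_1,h_0]$. For $(x,y)\in B$, the first line of (11) involves only points of $B$. Hence $\epsilon_{\rm ext}\le0$ on $B$, with equality only if $y=\tau(x)$.

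Link agents 1 and 2 until agent 2 falls to a level $h$ slightly below $h_0$. Then link agents 1 and 3 instead, until agent 3 also falls to $h$. For $h$ close to $h_0$, the linked pair always lies in $B$. It is off the curve $y=\tau(x)$ when the second phase begins. So $\sum_i\phi_{\rm ext}(x_i)$ increases strictly, and the new state $(l,h,h)$ has $l>\tau(h)$.

Now switch to $\mathcal K_3$. Its two-level orbits solve $dl/dh=-2e^{R(l,h)}$. This equation is smooth up to the diagonal, so distinct orbits cannot meet, even there. The new orbit thus reaches the diagonal above $M_{\rm ext}$, and $\mathcal K_3$ is not a maximizer.

If $\kappa(l_0,h_0)>0$, the same construction gives a value below $M_{\rm ext}$. Together these prove all three necessity claims. ∎

Finally, we transfer the bounds to the random iteration. The error does not involve the Fiedler value.

**Theorem 4 (Random links).** For the rule (3), there is $\Delta_0\in(0,1]$, depending only on $w$, with the following property. On a fixed connected unweighted graph with maximum degree $d$, and for $\Delta d\le\Delta_0$, iteration (1) reaches consensus a.s. from any non-constant $\mathbf x_0$. Its consensus value $x^*_\Delta$ satisfies
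$$\mathbb E\,\operatorname{dist}(x^*_\Delta,J)\le C\big(\Delta d+\sqrt{\Delta/n}\big).$$
For a fixed graph and initial state, $x^*_\Delta$ converges in probability to the consensus value of (2) as $\Delta\to0$.

*Proof.* Each update is a convex combination, so the intervals $[\min_ix_{i,k},\max_ix_{i,k}]$ are nested. Let $T_k:=\mathbf x_k^\top\mathsf L\mathbf x_k$. For $\phi\in\{\psi_0,\phi_{\rm loc},\phi_{\rm ext}\}$, Taylor's formula gives
$$\sum_i\phi(x_{i,k+1})-\sum_i\phi(x_{i,k})=-\Delta\sum_{i<j}a_{ij}\mathcal D_\phi(x_{i,k},x_{j,k})+m_k+r_k.$$
Here $m_k$ is the centered first-order term. It is a martingale difference whose conditional variance is at most $C\Delta^2T_k$, by conditional independence. By the Cauchy–Schwarz inequality, the remainder satisfies
$$|r_k|\le C\|\mathbf x_{k+1}-\mathbf x_k\|_2^2\le C\Delta^2d\,T_k.$$

Take $\phi=\psi_0$, and choose $\Delta_0$ so that $|r_k|\le\gamma\Delta T_k/2$. Summing and using (9) gives $\Delta\sum_k\mathbb ET_k\le Cn$. Hence $T_k\to0$ a.s., and consensus follows.

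For the other two choices of $\phi$, we now have $\mathbb E\sum_k|r_k|\le Cn\Delta d$. Also, $\sum_km_k$ converges with second moment at most $Cn\Delta$. The drift terms have the signs given by Lemma 3. Summing over $k$, dividing by $n$ and using $\phi'\ge1/C$ proves the bound.

For the last claim, (1) is the Euler scheme for (2) perturbed by martingale differences of variance $O(\Delta^2)$. By Doob's and Gronwall's inequalities, its state at step $\lfloor T/\Delta\rfloor$ converges in probability to the solution of (2) at time $T$. Each consensus value lies between the smallest and largest entries of the corresponding state. Let $T\to\infty$ and apply Lemma 2. ∎

With the step size $\Delta=1/n$ used in the simulations of [12], the error is $O(d/n)$ whenever $d\le\Delta_0n$.

## V. Examples

We evaluate the bounds for the mean dynamics with the rule (3). No simulation is involved.

*One selfish cooperator.* Take $n=1000$, $b=5$ and $c=4$, as in [12], with $\alpha=0$. Start one agent at $1$ and the others at $0$, so that the average is $0.001$.

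By (5), $\phi_{\rm loc}(1)=\int_0^1(1+\tanh x)^9dx\approx49.08$, while $\phi_{\rm loc}(0.04)\le(e^{0.36}-1)/9<0.0482$. Hence $M_{\rm loc}>0.04$. Integrating (6) gives
$$99.9\,\big(e^{10M_{\rm ext}}-1\big)=\int_{M_{\rm ext}}^1w(l,h)\big(e^{10l}+e^{8h}\big)\,dh.$$
Using $1-e^{8l-10h}\le w(l,h)\le1$ and $l\le M_{\rm ext}$, we obtain $0.154<M_{\rm ext}<0.157$. On every connected graph, the agents therefore agree on a value between 40 and 157 times the average.

*Weak selection.* Replace $(b,c)$ by $(\beta b,\beta c)$ and let $\beta\to0$. By (4), $\kappa=O(\beta^4)$, and so $u_{\rm ext}'-u_{\rm loc}'=O(\beta^4)$. After an affine normalization, which does not change the means, $\phi_{\rm ext}$ and $\phi_{\rm loc}$ differ by $O(\beta^4)$. Thus $J$ has length $O(\beta^4)$, uniformly in $n$ and $\mathbf x_0$. A first-order weak-selection analysis would detect no effect of the graph.

*Strong selection.* Let $\beta\to\infty$ with $\alpha b<c$, levels $0$ and $1$, and a fixed fraction $\rho$ of cooperators. By (5) and dominated convergence, $M_{\rm loc}\to\rho$. With $P,Q$ computed from the unscaled payoffs, (6) gives
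$$\frac{dh}{dl}=-\frac{1-\rho}{\rho}\cdot\frac{S(\beta(Pl-Qh))}{S(\beta(Ph-Ql))}.$$
Put $q:=Q/P\in(0,1)$. The last ratio lies in $(0,1]$, and its denominator tends to $1$ uniformly because $h\ge\max(l,\rho)$. Away from the line $l=qh$, the ratio tends uniformly to $0$ where $l<qh$ and to $1$ where $l>qh$.

Since $l-qh$ increases at least as fast as $l$, a thin strip around this line contributes negligibly. The limiting orbit thus runs from $(0,1)$ to $(q,1)$ and preserves the average afterwards. Consequently,
$$M_{\rm ext}\to\rho+(1-\rho)\,\frac{c-\alpha b}{b-\alpha c}.$$
For $\alpha=0$, $c/b=0.8$ and $\rho=0.01$, the interval $J$ tends to $[0.01,\,0.802]$. Thus, for large $\beta$, the same population settles near $0.01$ on a sufficiently long sorted path and near $0.8$ on the complete graph.

## VI. Conclusions and future work

With one-sided links, fast link revision and $\alpha<1$, agents that start from a non-constant state agree on more than their average. The possible values over time-varying graphs fill the interval between a local and an extremal mean, up to $O(1/n)$ at the local end. From two-level states the complete graph sits at the extremal end, and the sign of $\alpha b-c$ decides whether it is the best or the worst topology for cooperation.

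Three questions remain open. For three or more initial levels, we have not determined the range over *fixed* graphs. For a single cooperator, the error in Lemma 4 has the same order as the consensus value, so the graph farthest from $\mathcal K_n$ is not identified. Finally, links that persist between revisions are correlated with the state, and our monotone sums do not cover them.
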